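\documentclass[letterpaper, 12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\pmax{p_{\sf max}}
\def\Dmax{D_{\sf max}}
\def\Sneu{S_{\sf neu}}
\def\Snon{S_{\sf non}}
\def\cO{\mathcal{O}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Application Neutrality and the Limits of \\ Price Discrimination by Complementary Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of pricing Internet traffic by application depends on how demand is split among applications, which a regulator rarely knows. We study all possible splits at once, in the usage-based pricing game of Altman, Caron and Kesidis. There are $n$ access providers and $n$ content providers per application class, customers choose providers class by class, and there are no costs or side payments. Equilibria are pure, with positive prices.

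First, we determine exactly which pairs of total revenue and user surplus non-neutral pricing can produce, counting equilibria in which a class carries no traffic. For a step demand they form a polygon computed by one greedy pass, and any demand with bounded values is a limit of this case. This is the counterpart, for sellers of complements, of the Bergemann--Brooks--Morris theorem for a monopolist. For the demand $1-p$, the largest user surplus is $1/2-(1-\ln 2)/n$.

Second, for step demands, we compare the best user surplus over all splits with and without application neutrality. Neutrality multiplies it by at least $1-1/n$ and by at most $2$, and the factor $2$ is tight. For $n=1$ the worst-case loss from neutrality is a factor $\Theta(\log K)$, where $K$ is the number of octaves that contain users' values.
\end{abstract}

\section{Introduction}
\label{intro}

Among the rules discussed under the name of net neutrality, application neutrality is the one that concerns price discrimination. It requires an Internet Service Provider (ISP) to charge the same price for a byte whatever the byte is used for. Its opponents answer that a single price excludes low-value uses of the network. Its supporters fear that class-dependent prices let providers take most of what the network is worth to its users.

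Altman, Caron and Kesidis \cite{ack} examined this trade-off in a game where users pay both an ISP and a Content Provider (CP). They considered two applications, web and file sharing, with linear demands, and compared revenues in the two regimes. But traffic can be sorted by protocol, by content, by service plan or by any combination of these, and the demand of each class is seldom known. One would like to know what application-based pricing can do under \emph{any} classification.

For a single seller, Bergemann, Brooks and Morris \cite{bbm} answered this question. Their answer rests on the fact that a monopolist can always ignore the classes and earn its uniform-price revenue. An ISP has no such guarantee. Access and content are complements, so what an ISP earns at a given price depends on the CPs' prices, which move with the classification.

In this paper we solve the problem for complementary providers. We take $n$ ISPs and $n$ CPs per class, without costs or side payments, and we consider pure equilibria with positive prices. The case $n=1$ is Cournot's model of complementary monopolies \cite{cournot}. Our results are the following.
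\begin{itemize}
\item For every demand with bounded values, we find the set of all pairs (total revenue, user surplus) that arise under non-neutral pricing, when equilibria that leave a class idle are included (Theorems \ref{thm:main} and \ref{thm:general}). For a step demand, a single greedy classification, stopped at its successive stages, traces the whole rising part of the boundary. The best outcome for users has no idle class.
\item For the linear demand of \cite{ack} we obtain this best outcome in closed form (Theorem \ref{thm:linear}).
\item For step demands, application neutrality changes the best attainable user surplus by a factor between $1-1/n$ and $2$ (Theorem \ref{thm:comp}). For $n=1$ the loss is unbounded, and we find its order (Theorem \ref{thm:mono}). These results compare the best classification of each regime. They do not rank the regimes for a fixed classification.
\end{itemize}

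Earlier work is reviewed in subsection \ref{subsec:related}, and the model is given in section \ref{sec:setup}. Section \ref{sec:non} treats non-neutral pricing and section \ref{sec:app} treats neutrality. Section \ref{sec:conclusion} concludes and lists what remains open.

\subsection{Related Work}
\label{subsec:related}

Our game and our model of customer stickiness come from \cite{ack}, which builds on \cite{usage}. Later studies of non-neutral pricing, such as \cite{offnet,lotfi}, add bargaining, quality of service or asymmetric ISPs, and work with a given demand structure.

The closest result to ours is that of \cite{bbm}. Segmenting a monopolist's market yields exactly the outcomes in which the seller earns at least its uniform-price revenue, consumers get a non-negative surplus, and the total is feasible. We borrow from that paper the question, the notion of an extremal market, and the idea of peeling such markets off greedily. What is new is the proof that peeling is optimal. In \cite{bbm} one deviation, to the uniform monopoly price, certifies optimality. Here we need a weighted family of deviations, and the main work is to show that the weights have the right sign and size. Treating equilibrium conditions as linear constraints is standard in information design \cite{bm}.

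Segmentation with several sellers has been studied for \emph{substitutes}, with differentiated products in \cite{egkl} and with captive consumers in \cite{csz,tekdir}. For a monopolist with a private cost, \cite{deng} describes the attainable set as the projection of a polytope of polynomial size. We know of no earlier characterization for sellers of complements, whether all of them or only some may discriminate.

Babaioff, Blumrosen and Nisan \cite{bbn} study two complementary monopolists facing an arbitrary step demand without segmentation. They show that even the best equilibrium may earn an arbitrarily small fraction of the monopoly revenue. We use their observation that an equilibrium total price remains one when it is split equally.

\section{Problem set-up}
\label{sec:setup}

\subsection{Demand Response and Application Classes}

Each unit of potential traffic has a value $v\in(0,\pmax]$ to its user. It needs one ISP and one CP, and it is carried when the sum of their prices is at most $v$. Values are distributed according to a finite non-zero measure $F$, and we write
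\[
D(x):=F([x,\infty)),\qquad \Dmax:=D(0),\qquad W:=\int v\,dF .
\]
The linear demand of \cite{ack} corresponds to a uniform $F$. We speak of a \emph{step demand} when $F$ has finite support.

A \emph{classification} is a decomposition $F=\int F_c\,\nu(dc)$ into a measurable family of finite measures, one for each application class $c$. Class $c$ has demand $D_c(x):=F_c([x,\infty))$. No shape is imposed on these demands.

\subsection{Customer Stickiness}

There are $n\geq1$ ISPs, and each class has its own $n$ CPs. Prices are strictly positive and measurable in $c$. As in \cite{ack}, if the providers of group $k$ ($k=1$ for ISPs, $k=2$ for CPs) charge $p_{k1},\dots,p_{kn}$ in some class, then provider $i$ attracts the fraction
\[
\sigma_{ki}=\frac{1/p_{ki}}{\sum_j 1/p_{kj}}
\]
of that class. The revenue of ISP $i$ from class $c$ is
\begin{equation}
\label{eq:rev}
\sum_j \sigma_{1i}\,\sigma_{2j}\,D_c(p_{1i}+p_{2j})\,p_{1i},
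\end{equation}
and symmetrically for the CPs.

In the \emph{non-neutral} setting an ISP chooses one price per class, so each class is a separate game.\footnote{For two applications and $n\geq2$, \cite{ack} computes an ISP's share from a blend of its two prices. We instead apply the stickiness rule to the prices that each class faces. The two conventions agree for $n=1$ and in the neutral setting.} In the \emph{neutral} setting an ISP chooses one price for all classes. A Nash Equilibrium Point (NEP) is a pure profile from which no provider gains by any deviation, small or large. Its \emph{outcome} is the pair $(R,S)$, where $R$ is the total revenue of all providers and the user surplus $S$ is the value of the carried traffic minus $R$.

In the non-neutral setting a class can be \emph{idle}: if all its prices exceed $\pmax$, nothing is carried and no single provider can change this.

\subsection{Equilibrium conditions}

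\begin{lemma}
\label{lem:nep}
Consider the game of one class $c$.
\begin{itemize}
\item[(a)] In a NEP that carries traffic, all providers of a group charge the same price.
\item[(b)] Let the ISPs charge $p$ and the CPs charge $q$, and put $P=p+q$. No member of the group charging $y\in\{p,q\}$ gains by deviating iff
\begin{equation}
\label{eq:dev}
D_c(P+z)\ \leq\ D_c(P)\left(1-\frac{z}{n(y+z)}\right)\qquad\text{for all } z>-y .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let a group charge $y_1,\dots,y_n$. By \eqref{eq:rev}, its member $i$ earns $Q(y)/(1/y+\beta_i)$ at price $y$, where $\beta_i=\sum_{j\neq i}1/y_j$ and the function $Q$ depends only on the other group. If traffic is carried in a NEP, then $Q(y_i)>0$ for every $i$, since any provider can copy a profitable price. Suppose $y_i>y_j$. Neither provider prefers the other's price, so
\[
\frac{1/y_i+\beta_i}{1/y_j+\beta_i}\ \leq\ \frac{Q(y_i)}{Q(y_j)}\ \leq\ \frac{1/y_i+\beta_j}{1/y_j+\beta_j}.
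\]
But $\beta_i>\beta_j$, and $(1/y_i+\beta)/(1/y_j+\beta)$ is strictly increasing in $\beta$. This contradiction proves (a). For (b), moving from $y$ to $y+z$ changes the revenue from $yD_c(P)/n$ to $D_c(P+z)\big/\big(\frac1{y+z}+\frac{n-1}{y}\big)$, and comparing the two gives \eqref{eq:dev}.
\end{proof}

Thus a price holds only if enough traffic would be lost by raising it. Fix a parameter $\kappa\in[0,\frac12]$. For $P\geq0$ and $x>0$ define the required loss
\[
\ell(P,x):=\frac{x-P}{n(x-\kappa P)}\quad\text{if } x>P,\qquad \ell(P,x):=0\quad\text{otherwise}.
\]
For $x>P$ this is the fraction $z/(n(y+z))$ of \eqref{eq:dev}, with $y=(1-\kappa)P$ and $z=x-P$. We will use two properties.
\begin{itemize}
\item For $P>0$, the function $\ell(P,\cdot)$ is continuous, less than $1$, and strictly increasing on $[P,\infty)$.
\item The function $\ell(\cdot,x)$ is continuous, and it is decreasing and \emph{concave} on $[0,x]$, where its derivative is $-(1-\kappa)x/\big(n(x-\kappa P)^2\big)$.
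\end{itemize}

A finite measure $e$ of mass $|e|$ \emph{sustains} the price $P>0$ if it is carried by $[P,\infty)$ and
\[
e([P,x))\ \geq\ \ell(P,x)\,|e|\qquad\text{for all } x>P .
\]
A \emph{plan} is a measurable family of pairs $(P_c,e_c)$ such that $e_c$ sustains $P_c$ and $\int e_c\,\nu(dc)\leq F$. Its outcome is
\[
R=\int P_c\,|e_c|\,\nu(dc),\qquad S=\iint (v-P_c)\,e_c(dv)\,\nu(dc).
\]
Let $\cO_\kappa(F)$ be the set of outcomes of plans.

\begin{lemma}
\label{lem:plan}
The outcomes of non-neutral NEPs, over all classifications of $F$, are exactly the points of $\cO_{1/2}(F)$.
\end{lemma}

\begin{proof}
Take a NEP. In each class that carries traffic, let $P_c$ be the total price and let $e_c$ be the restriction of $F_c$ to $[P_c,\infty)$. One of the groups charges at most $P_c/2$, so by \eqref{eq:dev} $e_c$ sustains $P_c$ with $\kappa=\frac12$.

Conversely, take a plan. Make each $e_c$ a class in which every provider charges $P_c/2$. Then \eqref{eq:dev} holds for $z>0$ by definition, and for $z<0$ because a lower price attracts no further traffic. Put the rest of $F$ in an idle class.
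\end{proof}

The value $\kappa=0$ will serve in the neutral setting. Note that a point mass at $v$ sustains the price $v$. Hence any plan can be \emph{completed} to one that carries all of $F$, with the same $S$, by selling each leftover unit at its own value.

\section{Non-neutral pricing}
\label{sec:non}

\subsection{Study of step demands}

Let $A\subset(0,\infty)$ be a finite set with $a=\min A$. The \emph{extremal class} $e_A$ is the probability measure on $A$ defined by
\[
e_A([a,x))=\ell(a,x)\qquad\text{for all } x\in A .
\]
It has positive mass at every point of $A$, and it sustains $a$. For $x\in A\setminus\{a\}$, let $\Delta_x$ be the distance from $x$ to the preceding point of $A$. Then
\begin{equation}
\label{eq:mean}
\int v\,de_A\ =\ \max A-\sum_{x\in A\setminus\{a\}}\Delta_x\,\ell(a,x)\ =:\ \big(1+\gamma(A)\big)\,a .
\end{equation}
The number $\gamma(A)\geq0$ is the user surplus of this class per unit of revenue.

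The \emph{greedy classification} of a step demand $F$ starts from $G_0=F$. While $G_{k-1}\neq0$, it performs the following step.
\begin{enumerate}
\item Let $A_k=\supp G_{k-1}$ and $a_k=\min A_k$.
\item Let $m_k$ be the largest number such that $m_ke_{A_k}\leq G_{k-1}$.
\item Form the class $m_ke_{A_k}$ with price $a_k$, and put $G_k=G_{k-1}-m_ke_{A_k}$.
\end{enumerate}
Each step exhausts a value, so the procedure stops after $N\leq|\supp F|$ steps. The sets $A_k$ decrease and the prices $a_k$ are non-decreasing. The first $k$ classes form a plan with outcome
\[
R_k=\sum_{i\leq k}m_ia_i,\qquad S_k=\sum_{i\leq k}m_ia_i\,\gamma(A_i),
\]
and $R_N+S_N=W$. Let $g$ be the piecewise linear function on $[0,W]$ whose graph joins
\[
(0,0),\ (R_1,S_1),\ \dots,\ (R_N,S_N),\ (W,0).
\]

\begin{theorem}
\label{thm:main}
For every step demand $F$, every $n\geq1$ and every $\kappa\in[0,\frac12]$,
\[
\cO_\kappa(F)=\{(R,S):\ 0\leq R\leq W,\ \ 0\leq S\leq g(R)\}.
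\]
For $\kappa=\frac12$, this is the set of outcomes of all non-neutral NEPs, idle classes allowed, over all classifications of $F$.
\end{theorem}

In particular, the largest user surplus is $S_N$, and it is reached with all traffic carried. For example, take $n=1$, $\kappa=\frac12$, and the values $1,2,3$ with mass $\frac13$ each. The greedy classes are $\frac12(\frac23,\frac2{15},\frac15)$, $\frac7{15}(0,\frac12,\frac12)$ and $\frac1{30}(0,1,0)$. The polygon has vertices $(0,0)$, $(\frac12,\frac4{15})$, $(\frac{43}{30},\frac12)$, $(\frac32,\frac12)$ and $(2,0)$.

The proof takes two lemmas. The first is where the bound $\kappa\leq\frac12$ is needed.

\begin{lemma}
\label{lem:gamma}
If $0<y<\min A$, then $\gamma(A\cup\{y\})\geq\gamma(A)$.
\end{lemma}

\begin{proof}
Let $a=\min A$. Since $1-\ell(a,x)=1-\frac1n+\frac{(1-\kappa)a}{n(x-\kappa a)}$ for $x\geq a$, equation \eqref{eq:mean} gives
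\[
\gamma(A)=\Big(1-\frac1n\Big)\Big(\frac{\max A}{a}-1\Big)+\frac{1-\kappa}{n}\,T(A),
\qquad T(A):=\sum_{x\in A\setminus\{a\}}\frac{\Delta_x}{x-\kappa a}.
\]
The first term does not decrease when $y$ is added. For the second,
\[
T(A\cup\{y\})-T(A)=(a-y)\Bigg[\frac1{a-\kappa y}-\kappa\sum_{x\in A\setminus\{a\}}\frac{\Delta_x}{(x-\kappa y)(x-\kappa a)}\Bigg].
\]
The last sum is at most $\int_a^\infty(x-\kappa a)^{-2}dx=\frac1{(1-\kappa)a}$. So the bracket is at least $\frac1a\big(1-\frac{\kappa}{1-\kappa}\big)\geq0$.
\end{proof}

The second lemma gives a dual certificate for each edge of the greedy path.

\begin{lemma}
\label{lem:dual}
Fix $k\in\{1,\dots,N\}$ and let $\gamma=\gamma(A_k)$. There is a right-continuous step function $\varphi$ on $[a_1,\infty)$, with jumps only at points of $\supp F$, such that:
\begin{itemize}
\item[(i)] $\int\varphi\,de\leq(1+\gamma)P\,|e|$ whenever $e$ sustains a price $P\geq a_1$;
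\item[(ii)] $\int\varphi\,de_{A_i}=(1+\gamma)a_i$ for all $i\leq k$;
\item[(iii)] $\varphi(v)\leq v$ for all $v\geq a_1$, with equality on $A_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $A=A_k$ and $a=a_k$, and let $P_1<\dots<P_r=a$ be the distinct numbers among $a_1,\dots,a_k$. With weights $\lambda_2,\dots,\lambda_r\geq0$ to be chosen, set
\begin{align*}
\varphi(v)&:=\max A-\sum_{x\in A\setminus\{a\}}\Delta_x\,\one\{v<x\}-\sum_{j=2}^r\lambda_j\,\one\{v<P_j\},\\
h_j(P)&:=\max A-\sum_{x\in A\setminus\{a\}}\Delta_x\,\ell(P,x)-\sum_{i=j+1}^r\lambda_i\,\ell(P,P_i)-(1+\gamma)P .
\end{align*}
If a probability measure $e$ sustains $P$, then $\int\varphi\,de-(1+\gamma)P\leq h_1(P)$. Equality holds for $e=e_{A_i}$ and $P=a_i$ when $i\leq k$, because each jump point of $\varphi$ either is at most $a_i$ or belongs to $A_i$. So (i) and (ii) follow once $h_1\leq0$ on $[P_1,\infty)$ and $h_1$ vanishes at $P_1,\dots,P_r$.

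We choose the weights by backward induction on $j$, so that
\begin{equation}
\label{eq:ind}
\begin{array}{l}
h_j \text{ is convex and non-negative on } (0,P_j],\\
h_j\leq0 \text{ on } [P_j,\infty),\quad\text{and}\quad h_j(P_j)=\dots=h_j(P_r)=0 .
\end{array}
\end{equation}

\emph{The case $j=r$.} For $y\in A$, equation \eqref{eq:mean} and repeated use of Lemma \ref{lem:gamma} give
\[
h_r(y)=y\,\big(\gamma(A\cap[y,\infty))-\gamma\big)\leq0,
\]
with equality at $y=a$. By the concavity of $\ell(\cdot,x)$, the function $h_r$ is convex on $(0,a]$ and between consecutive points of $A$. It decreases beyond $\max A$. Hence $h_r\leq0$ on $[a,\infty)$. For $0<y<a$, apply \eqref{eq:mean} to $A\cup\{y\}$ and use Lemma \ref{lem:gamma} again:
\begin{equation}
\label{eq:below}
h_r(y)=(a-y)\,\ell(y,a)+y\,\big(\gamma(A\cup\{y\})-\gamma\big)\ \geq\ (a-y)\,\ell(y,a)\ \geq\ 0 .
\end{equation}

\emph{From $j$ to $j-1$.} Put $\lambda_j:=h_j(P_{j-1})/\ell(P_{j-1},P_j)\geq0$. The function $h_{j-1}=h_j-\lambda_j\ell(\cdot,P_j)$ agrees with $h_j$ on $[P_j,\infty)$. On $(0,P_j]$ it is convex, and it vanishes at $P_{j-1}$ and at $P_j$. It is therefore non-positive between these two points and non-negative on $(0,P_{j-1}]$. This proves \eqref{eq:ind}, and with it (i) and (ii).

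It remains to check (iii). For $v\geq a$, $\varphi(v)$ is the largest point of $A$ not exceeding $v$. For $P_j\leq v<P_{j+1}$, we have $\varphi(v)=a-\Lambda$ with $\Lambda=\sum_{i>j}\lambda_i$. From $h_j(P_j)=0$ and \eqref{eq:below},
\[
\Lambda\,\ell(P_j,a)\ \geq\ \sum_{i>j}\lambda_i\,\ell(P_j,P_i)\ =\ h_r(P_j)\ \geq\ (a-P_j)\,\ell(P_j,a).
\]
So $\Lambda\geq a-P_j$, and $\varphi(v)\leq P_j\leq v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take any plan. A non-zero measure that sustains $P$ has mass in $[P,x)$ for every $x>P$. Hence almost every non-zero class has $P_c\geq a_1$. Fix $k$, and take $\gamma$ and $\varphi$ from Lemma \ref{lem:dual}. By (i) and (iii),
\[
S-\gamma R=\iint\big(v-(1+\gamma)P_c\big)\,de_c\,d\nu\ \leq\ \iint(v-\varphi)\,de_c\,d\nu\ \leq\ \int(v-\varphi)\,dF .
\]
Now $F=\sum_{i\leq k}m_ie_{A_i}+G_k$, and $G_k$ is carried by $A_k$, where $\varphi(v)=v$. So (ii) gives
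\begin{equation}
\label{eq:value}
\int(v-\varphi)\,dF=S_k-\gamma R_k .
\end{equation}
The $k$-th edge of the graph of $g$ has slope $\gamma$ and ends at $(R_k,S_k)$, so $(R,S)$ lies on or below the line of this edge. The same holds for the last edge, since $R+S\leq W$. As $R,S\geq0$, this proves one inclusion.

For the other, $\cO_\kappa(F)$ is convex, because two plans can be scaled by $\theta$ and $1-\theta$ and then joined. It contains $(0,0)$ and every $(R_k,S_k)$. It also contains $(W,0)$, the outcome of the completed empty plan. The last statement of the theorem is Lemma \ref{lem:plan}.
\end{proof}

\subsection{Generalization to arbitrary demand}

For a general $F$, let $F_\varepsilon$ be the step demand obtained by rounding every value down to a multiple of $\varepsilon$ and discarding the values that become $0$.

\begin{theorem}
\label{thm:general}
For every finite non-zero measure $F$ on $(0,\pmax]$ and every $\kappa\in[0,\frac12]$, the set $\cO_\kappa(F)$ is compact. It is the Hausdorff limit, as $\varepsilon\to0$, of the polygons $\cO_\kappa(F_\varepsilon)$ of Theorem \ref{thm:main}.
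\end{theorem}

\begin{proof}
Take a plan for $F$. For $P<\varepsilon$ we have $\ell(P,2\varepsilon)\geq\frac1{2n}$, so the classes priced below $\varepsilon$ have total mass at most $2nF((0,2\varepsilon))$. Deleting them moves the outcome by an amount that tends to $0$, uniformly over plans. Let $(R,S)$ be the new outcome. The remaining classes have no mass below $\min\supp F_\varepsilon$, so their prices are at least this number, and Lemma \ref{lem:dual} for $F_\varepsilon$ applies to them. Its function $\varphi$ is constant on each interval $[j\varepsilon,(j+1)\varepsilon)$. Hence, by \eqref{eq:value},
\[
S-\gamma R\ \leq\ \int_{v\geq\varepsilon}(v-\varphi)\,dF\ \leq\ S_k-\gamma R_k+\varepsilon\Dmax
\]
for each greedy step $k$ of $F_\varepsilon$. Also $R+S\leq\int v\,dF_\varepsilon+\varepsilon\Dmax$. So $(R,S)$ is within distance $\varepsilon\Dmax$ of $\cO_\kappa(F_\varepsilon)$.

Conversely, identify a plan with the joint measure $\pi$ of price and value on the compact set $\{0\leq P\leq v\leq\pmax\}$. By disintegration and the continuity of $\ell$, a finite measure $\pi$ on this set comes from a plan iff its $v$-marginal is at most $F$, it has no mass at $P=0$, and
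\begin{equation}
\label{eq:weak}
\int f(P)\,\one\{v\leq x\}\,d\pi\ \geq\ \int f(P)\,\ell(P,x)\,d\pi
\end{equation}
for all $x>0$ and all continuous $f\geq0$. Let $\pi_j$ be plans for demands that converge weakly to $F$. A subsequence converges weakly to some $\pi$, whose $v$-marginal is at most $F$. Inequality \eqref{eq:weak} passes to the limit, since its left side is upper semicontinuous in $\pi$ and its right side is continuous. Taking $f=1$ gives $\pi(P=0)\leq nF((0,x])$ for all $x>0$, so $\pi(P=0)=0$. Thus $\pi$ is a plan for $F$, and the outcomes converge along the subsequence. Applied to a constant sequence of demands, this shows that $\cO_\kappa(F)$ is compact. Applied to $F_\varepsilon$, it shows that every limit of points of the polygons lies in $\cO_\kappa(F)$.
\end{proof}

\subsection{Study of the linear demand}

We now return to the demand of \cite{ack}, normalized so that $\Dmax=\pmax=1$.

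\begin{theorem}
\label{thm:linear}
For $D(x)=1-x$ on $[0,1]$, the largest user surplus over all classifications and non-neutral NEPs is
\[
\frac12-\frac{1-\ln2}{n}.
\]
It is attained with all traffic carried and with total prices uniformly distributed between $0$ and $2(1-\ln2)/n$.
\end{theorem}

\begin{proof}
Here $\kappa=\frac12$. Let
\[
b:=\int_0^1\ell(P,1)\,dP=\frac{2(1-\ln2)}n<\frac1n,
\]
and let $\mu^*$ be the uniform probability on $(0,b]$. As $\ell$ is homogeneous of degree $0$, we have $\int_0^x\ell(P,x)\,dP=bx$. So $\Psi(x):=\int\ell(P,x)\,\mu^*(dP)$ satisfies $\Psi(x)\leq x$, with equality for $x\leq b$.

\emph{Upper bound.} Take a plan with surplus $S$ and complete it. Its distribution of prices $\mu$ is a probability with $\int P\,d\mu=\frac12-S$ and $\int\ell(P,x)\,d\mu\leq x$ for all $x$. Run the backward induction \eqref{eq:ind} on the grid $P_j=jb/r$, $0\leq j\leq r$, starting from the function $h_r(P)=b-P$. (The last step is valid since $\ell(0,x)=1/n>0$.) It yields weights $\lambda_j\geq0$ such that
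\[
H(P):=\sum_{j=1}^r\lambda_j\,\ell(P,P_j)\ \geq\ b-P\qquad\text{for all } P\geq0,
\]
with equality on the grid. Since $H$ is non-increasing, $H(P)\leq b-P+b/r$ on $[0,b]$. Therefore
\[
b-\int P\,d\mu\ \leq\ \int H\,d\mu\ \leq\ \sum_j\lambda_jP_j\ =\ \int H\,d\mu^*\ \leq\ \frac b2+\frac br .
\]
Letting $r\to\infty$ gives $S\leq\frac12-\frac b2$.

\emph{Attainment.} Draw $P$ from $\mu^*$. Then draw $V\in[P,\infty]$ with $\Pr(V<x\mid P)=\ell(P,x)$ for finite $x$. The distribution function of $V$ is $\Psi$, which is continuous and tends to $1/n$. Put $v=\Psi(V)$ if $V$ is finite, and otherwise draw $v$ uniformly from $[1/n,1]$. Then $v$ is uniform on $[0,1]$. We have $v=V$ if $V\leq b$, and $b\leq v\leq V$ otherwise. So $P\leq v\leq V$ in all cases, and the law of $v$ given $P$ sustains $P$. These conditional laws form a plan that carries all traffic and has revenue $b/2$.
\end{proof}

Table \ref{table:linear} compares this outcome with the single-class equilibrium of \cite{ack}, whose total price is $2/(n+2)$. For $n=1$, users and providers both gain. For every $n\geq2$, the providers earn less than they do without discrimination.

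\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{one class} & \multicolumn{2}{c|}{best for users}\\
\hline
$n$ & $R$ & $S$ & $R$ & $S$\\
\hline
1 & 0.222 & 0.056 & 0.307 & 0.193\\
2 & 0.250 & 0.125 & 0.153 & 0.347\\
3 & 0.240 & 0.180 & 0.102 & 0.398\\
5 & 0.204 & 0.255 & 0.061 & 0.439\\
\hline
\end{tabular}
\caption{Total revenue and user surplus for the linear demand.}
\label{table:linear}
\end{center}
\end{table}

\subsection{Summary}

The aggregate demand determines, through the greedy classification, every outcome that non-neutral pricing can produce. Two comments clarify the scope of this result.
\begin{itemize}
\item \emph{Idle classes.} The outcomes with $R+S=W$, which include the users' optimum, need no idle class. If idle classes are ruled out, these outcomes remain attainable and $\cO_{1/2}(F)$ remains an outer bound. Ruling them out is also a fragile restriction. Add to an idle class any positive mass of traffic of value $2\pmax$. By \eqref{eq:dev}, the prices $p=q=\pmax$ then form a NEP that carries only the added traffic.
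\item \emph{Groups of different sizes.} With $n_1$ ISPs and $n_2$ CPs, Lemma \ref{lem:nep} holds with each group's own size in \eqref{eq:dev}. Call a NEP \emph{balanced} if $n_1p=n_2q$ in each class that carries traffic. By \eqref{eq:dev}, this is automatic where $D_c$ is differentiable at $P$. In a balanced NEP the smaller group's constraint for $z>0$ implies the larger group's. So the balanced outcomes are exactly $\cO_\kappa(F)$, with $n=\min(n_1,n_2)$ and $\kappa=n/(n_1+n_2)\leq\frac12$, and Theorems \ref{thm:main} and \ref{thm:general} describe them.
\end{itemize}

\section{Application neutrality}
\label{sec:app}

We now require each ISP to post a single price, while the CPs still price their own classes. Throughout this section $F$ is a step demand and both groups have size $n$. Let $\Sneu$ and $\Snon$ be the suprema of user surplus, over all classifications and NEPs, in the neutral and non-neutral settings.

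\subsection{Additional problem set-up}

Both quantities will be compared with the benchmark
\[
B(F):=W-\Pi(F),\qquad \Pi(F):=\sup_{x>0}\ x\,\big(\Dmax-nF((0,x))\big).
\]
For $n=1$, $\Pi$ is the revenue of an integrated monopolist and $B$ is the consumer optimum of \cite{bbm}.

\begin{lemma}
\label{lem:B}
The largest surplus in $\cO_\kappa(F)$ lies between $(1-\kappa)B$ and $B$. In particular, it equals $B$ for $\kappa=0$, and $B/2\leq\Snon\leq B$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:main} the largest surplus is $S_N=W-R_N$. Since $\ell(P,x)\geq(x-P)/(nx)$, summing over the greedy classes gives $F((0,x))\geq(x\Dmax-R_N)/(nx)$ for all $x>0$. So $R_N\geq\Pi$, that is, $S_N\leq B$.

The last greedy price $b=a_N$ belongs to every $A_k$, so $F((0,b))=\sum_km_k\,\ell(a_k,b)$. Taking $x=b$ in the definition of $\Pi$,
\[
\Pi\ \geq\ \sum_km_k\,b\,u_k,\qquad u_k:=1-n\,\ell(a_k,b)=\frac{(1-\kappa)a_k}{b-\kappa a_k}.
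\]
Direct computation gives $a_k-bu_k=\frac\kappa{1-\kappa}(b-a_k)u_k$. In class $k$, a fraction $1-\ell(a_k,b)\geq u_k$ of the traffic has surplus at least $b-a_k$. Hence $R_N-\Pi\leq\frac\kappa{1-\kappa}S_N$, and $B=S_N+R_N-\Pi\leq S_N/(1-\kappa)$.
\end{proof}

In the neutral setting, let $Q(y)$ be the traffic of all classes that would be carried at ISP price $y$, given the CPs' prices. The proof of Lemma \ref{lem:nep} applies to this $Q$. In a NEP that carries traffic, the ISPs therefore share a price $t$, and none gains by deviating iff
\begin{equation}
\label{eq:isp}
Q(t+z)\ \leq\ Q(t)\left(1-\frac z{n(t+z)}\right)\qquad\text{for all } z>-t .
\end{equation}
For $z\geq0$, $Q(t+z)$ is the mass of carried traffic with surplus at least $z$. The CPs still obey \eqref{eq:dev} class by class. The next lemma builds neutral NEPs.

\begin{lemma}
\label{lem:build}
Let $t>0$. Take finitely many pairs $(P_c,e_c)$ with $P_c>t$ and $\sum_ce_c\leq F$. Suppose that each $e_c$ is carried by $[P_c,\infty)$ and that its demand satisfies \eqref{eq:dev} with $y=P_c-t$. If
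\begin{equation}
\label{eq:build}
\sum_ce_c([P_c+z,\infty))\ \leq\ F((t,\infty))\left(1-\frac z{n(t+z)}\right)\qquad\text{for all } z>0,
\end{equation}
then $\Sneu\geq\sum_c\int(v-P_c)\,de_c$.
\end{lemma}

\begin{proof}
Let the ISPs charge $t$, and make each $e_c$ a class with CP price $P_c-t$. For each value $v>t$, put the leftover traffic of that value in a class with CP price $v-t$. Put the values $v\leq t$, to which no CP can sell, in a class with CP prices above $\pmax$. No CP gains by deviating. We have $Q(y)=F((t,\infty))$ for all $y\leq t$, and $Q(t+z)$ is the left side of \eqref{eq:build} for $z>0$. So \eqref{eq:isp} holds.
\end{proof}

\subsection{Competing providers}

\begin{theorem}
\label{thm:comp}
For every step demand and every $n\geq1$,
\[
\Big(1-\frac1n\Big)\Snon\ \leq\ \Big(1-\frac1n\Big)B\ \leq\ \Sneu\ \leq\ B\ \leq\ 2\,\Snon .
\]
For each $n$, the constant $2$ in $\Sneu\leq2\Snon$ cannot be lowered.
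\end{theorem}

So with two providers in each group, neutrality already changes the users' best case by at most a factor $2$ in either direction. The reason is that a single price lets the price-sensitive traffic of one class restrain the ISPs in all the others.

\begin{proof}
The outer inequalities come from Lemma \ref{lem:B}. In a neutral NEP, the CPs of a class that carries traffic satisfy \eqref{eq:dev} with some $y<P$. The carried traffic is then a plan with $\kappa=0$, so $\Sneu\leq B$.

For the lower bound, take $0<t<\min\supp F$, and let $F^t$ be $F$ with all values lowered by $t$. Then $\Pi(F^t)\leq\Pi(F)$, so $B(F^t)\geq B(F)-t\Dmax$. Run the greedy procedure on $F^t$ with $\kappa=0$; its surplus is $B(F^t)$. Multiply its classes by $1-1/n$, and raise their values and prices by $t$. These classes satisfy \eqref{eq:dev} with $y=P_c-t$. Their total mass is $(1-1/n)\Dmax$, so \eqref{eq:build} holds. Lemma \ref{lem:build} gives $\Sneu\geq(1-1/n)B(F^t)$, and we let $t\to0$.

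For tightness, fix $\eta>0$ and $t\in(0,1)$. Let $F$ have mass $f$ at the value $1$ and mass $1$ at the value $1+\eta$, with $f$ small. For $\kappa=\frac12$, the first greedy class exhausts the value $1$, and Theorem \ref{thm:main} gives
\[
\Snon=f\eta\,\frac{1-\ell(1,1+\eta)}{\ell(1,1+\eta)}=f\Big(\frac n2+(n-1)\eta\Big).
\]
In the neutral setting, form one class with total price $1$ from all the traffic of value $1$ and a mass $w=f\big(n(1-t)+(n-1)\eta\big)/\eta$ of value $1+\eta$. It satisfies \eqref{eq:dev} with $y=1-t$. For small $f$ we have $w\leq t/(t+\eta)$, which implies \eqref{eq:build}. So
\[
\frac{\Sneu}{\Snon}\ \geq\ \frac{n(1-t)+(n-1)\eta}{n/2+(n-1)\eta},
\]
and the right side tends to $2$ as $t,\eta\to0$.
\end{proof}

\subsection{Monopolistic providers}

For $n=1$ the lower bound of Theorem \ref{thm:comp} is empty, and no positive constant can replace it. Call the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, \emph{octaves}.

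\begin{theorem}
\label{thm:mono}
Let $n=1$.
\begin{itemize}
\item[(a)] If the values of a step demand lie in $K$ octaves, then
\[
\Snon\ \leq\ B\ \leq\ 36\,(1+\ln K)\,\Sneu .
\]
\item[(b)] For every $K$ there is a step demand with $K$ values for which $\Snon\geq\frac12\ln K-1$ and $\Sneu<6$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We use the following consequence of Lemma \ref{lem:build}. Take a finite plan with $\kappa=\frac12$, total mass $M$, surplus $S$, and all prices at least $2t$. Suppose that, for some $C\geq1$ and all $z>0$, its traffic with surplus at least $z$ has mass at most $CMt/(t+z)$. Then
\begin{equation}
\label{eq:thin}
S\ \leq\ C\,\Sneu .
\end{equation}
Indeed, divide every class by $C$. Then \eqref{eq:dev} holds because $P_c-t\geq P_c/2$, and \eqref{eq:build} holds because $M\leq F((t,\infty))$.

The \emph{weight} of an octave is the integral of $v\,dF$ over it. Let $w_1\geq w_2\geq\cdots$ be the non-zero weights. Let $G$ be the restriction of $F$ to the three heaviest octaves, or $F$ itself if there are fewer. As $\Pi(F)\geq\Pi(G)$,
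\begin{equation}
\label{eq:split}
B(F)\ \leq\ B(G)+\sum_{k\geq4}w_k .
\end{equation}

Consider the greedy classes of $G$ whose prices lie in one octave $[2t,4t)$. In such a class, the fraction of traffic with surplus at least $z$ is at most $\frac{P/2}{P/2+z}\leq\frac{2t}{t+z}$. By \eqref{eq:thin}, these classes have total surplus at most $2\Sneu$. The greedy prices of $G$ lie in at most three octaves, so Lemma \ref{lem:B} gives $B(G)\leq12\Sneu$.

Now fix $k\geq4$. Keep the $k$ heaviest octaves, and scale $F$ down in each of them so that its weight becomes $w_k$. Call the result $G'$, its mass $M$ and its lowest value $a$. Summing over the octave of $x$ and the higher ones,
\[
x\,G'([x,\infty))\ \leq\ w_k\Big(1+1+\frac12+\frac14+\cdots\Big)=3w_k\qquad\text{for all } x>0 .
\]
Hence $B(G')\geq(k-3)w_k$, and the greedy classification of $G'$ has surplus at least $(k-3)w_k/2$. The lowest octave alone shows that $M\geq w_k/(2a)$. Put $t=a/2$. All greedy prices are at least $a$, so the traffic with surplus at least $z$ has mass at most
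\[
G'([a+z,\infty))\ \leq\ \frac{3w_k}{a+z}\ \leq\ \frac{12Mt}{t+z}.
\]
By \eqref{eq:thin}, $w_k\leq24\Sneu/(k-3)$. Inserting both bounds in \eqref{eq:split} gives
\[
B(F)\ \leq\ \big(12+24(1+\ln K)\big)\Sneu\ \leq\ 36\,(1+\ln K)\,\Sneu .
\]

(b) For $j=1,\dots,K$, give the value $4^j$ the mass $4^{-j}\rho_j$, where $\rho_j=1/(K-j+1)$. Since $\rho_{j+1}\leq2\rho_j$, we have $4^jD(4^j)\leq2\rho_j$. So $\Pi\leq2$, while $W=\sum_j\rho_j\geq\ln K$. Lemma \ref{lem:B} gives the bound on $\Snon$.

Take a neutral NEP that carries traffic, with ISP price $t$. Let $4^j$ be the lowest value above $t$, and put $k=K-j+1$. Then $tQ(t)\leq4^jD(4^j)\leq2/k$. By \eqref{eq:isp}, the traffic with surplus at least $z$ has mass at most $2/(kz)$. Only the $k$ highest values are carried. The $l$-th highest value $v$ has mass $1/(lv)$, so it contributes to the surplus at most
\[
\int_0^v\min\Big\{\frac1{lv},\frac2{kz}\Big\}\,dz\ \leq\ \int_0^v\sqrt{\frac2{klvz}}\,dz\ =\ 2\sqrt{\frac2{kl}}\,.
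\]
Summing over $l\leq k$ gives $S\leq4\sqrt2<6$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We asked what application-based pricing can do when access and content are sold separately and only the aggregate demand is known. For groups of equal size and pure equilibria, idle classes included, we found the exact set of non-neutral outcomes. A greedy classification traces its boundary, and its last stage is the best one for users. For a step demand, this stage gives users at least half of the benchmark $B$, which for $n=1$ is the most they could get from an integrated monopolist.

For step demands we then measured how application neutrality moves the users' best case. It can nearly double it. It costs at most a fraction $1/n$ of it when providers compete, but it can divide it by an unbounded, logarithmic factor when they are monopolists.

\subsection{Future Work}

We have bounded $\Sneu$ but have not determined the set of neutral outcomes, and we do not know whether the factor $1-1/n$ is the best possible for $n\geq2$. Theorem \ref{thm:main} describes total revenue and leaves open its division between ISPs and CPs. Mixed equilibria, unbalanced equilibria of unequal groups, and classifications that providers observe privately are also outside our results.

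Side payments are a natural next step. With competing providers they change the required loss $\ell$, and our proof depends on its concavity in the price. Finding the attainable set in that case would show how the paradox of \cite{ack} interacts with application-based pricing.

\begin{thebibliography}{99}

\bibitem{ack} E. Altman, S. Caron and G. Kesidis. Application neutrality and a paradox of side payments. arXiv:1008.2267, 2010.

\bibitem{usage} E. Altman, P. Bernhard, S. Caron, G. Kesidis, J. Rojas-Mora and S. Wong. A study of non-neutral networks with usage-based prices. arXiv:1006.3894, 2010.

\bibitem{offnet} E. Altman, M. K. Hanawal and R. Sundaresan. Regulation of off-network pricing in a nonneutral network. arXiv:1204.4647, 2012.

\bibitem{bbn} M. Babaioff, L. Blumrosen and N. Nisan. Selling complementary goods: dynamics, efficiency and revenue. arXiv:1706.00219, 2017.

\bibitem{bbm} D. Bergemann, B. Brooks and S. Morris. The limits of price discrimination. \emph{American Economic Review} 105(3):921--957, 2015.

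\bibitem{bm} D. Bergemann and S. Morris. Information design: a unified perspective. \emph{Journal of Economic Literature} 57(1):44--95, 2019.

\bibitem{csz} Y. Chen, X. Shi and J. Zhang. Welfare of competitive price discrimination with captive consumers. University of Toronto, Department of Economics, Working Paper 790, 2025.

\bibitem{cournot} A. A. Cournot. \emph{Recherches sur les principes math\'ematiques de la th\'eorie des richesses}. Hachette, 1838.

\bibitem{deng} Y. Deng, Y. Li, W. Tang and H. Zhang. The limits of price discrimination with a Bayesian seller. arXiv:2607.12615, 2026.

\bibitem{egkl} M. Elliott, A. Galeotti, A. Koh and W. Li. Market segmentation through information. \emph{Review of Economic Studies}.

\bibitem{lotfi} M. H. Lotfi, S. Sarkar and G. Kesidis. Is non-neutrality profitable for the stakeholders of the Internet market? arXiv:1611.10191, 2016.

\bibitem{tekdir} I. Tekdir. The welfare limits of market segmentation with captive consumers. arXiv:2610.39139, 2026.

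\end{thebibliography}

\end{document}
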